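# Regularized Least Squares for Functional Linear Regression under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized least squares is known to be minimax optimal for functional linear regression when the input process is bounded or has bounded kurtosis. We assume only a finite second moment, and compare the method with the best estimator that knows the law of the inputs. The slope lies in a ball of a reproducing kernel Hilbert space, and the loss is the square of any continuous seminorm. For Gaussian noise and $e^{-n}\le\delta\le\delta_0$, the method matches, up to an absolute constant, the best accuracy attainable from $n$ observations at confidence $1-\delta$, once its sample is enlarged by a factor of order $1+\mathtt D(\lambda)/\log(1/\delta)$. Here $\mathtt D$ is the effective dimension and $\lambda=\log(1/\delta)/n$. This factor cannot be reduced in general. For the expected excess prediction risk and $0<\theta<1$, whenever some estimator attains the rate $n^{-1/(1+\theta)}$, regularized least squares attains $n^{-1/(1+\theta)^2}$. Uniformly over such input laws, no method that does not know the law has a better exponent, even if it is given the covariance function.

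**Key words:** Regularized least squares, Functional linear regression, Effective dimension, Minimax optimality, Heavy-tailed design

**AMS classification:** 62J05, 62C20, 60B20

## 1 Introduction

Consider the functional linear model

$$Y=\int_{\mathbb I}X(t)\beta_0(t)\,dt+\epsilon, \tag{1}$$

where $X$ is a random element of $\mathcal L^2=\mathcal L^2(\mathbb I)$ and $\beta_0$ belongs to a reproducing kernel Hilbert space $\mathcal H_K$. We call the law of $X$ the *design*. From $n$ independent copies of $(X,Y)$, regularized least squares computes

$$\beta_{n,\lambda}=\arg\min_{\beta\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-\langle\beta,X_i\rangle\big)^2+\lambda\|\beta\|_K^2\Big\}. \tag{2}$$

The excess risk of a prediction rule $\hat\eta$ is $\mathbb E^*(\hat\eta(X^*)-\langle\beta_0,X^*\rangle)^2$, where the expectation is over a new curve $X^*$.

Let $\mathtt L_K$ be the integral operator of $K$, and put

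$$Z=\mathtt L_K^{1/2}X,\qquad \mathtt T=\mathbb E(Z\otimes Z),\qquad \mathtt D(\lambda)=Tr\big((\mathtt T+\lambda\mathtt I)^{-1}\mathtt T\big).$$

Tong and Ng [17] proved that (2) has excess risk of order $n^{-1/(1+\theta)}$ if $\mathtt D(\lambda)\le c\lambda^{-\theta}$ and

$$\|Z\|\le\kappa\quad\text{almost surely}. \tag{3}$$

Cai and Yuan [3] had obtained this rate, with a matching lower bound, under polynomial eigenvalue decay and the condition

$$\mathbb E\langle f,X\rangle^4\le c_2\big(\mathbb E\langle f,X\rangle^2\big)^2,\qquad f\in\mathcal L^2. \tag{4}$$

As noted in [17], condition (4) is hard to check, while (3) excludes Gaussian processes.

We ask how good (2) is when neither condition is imposed. The operator $\mathtt T$ then no longer determines what is attainable, since curves of probability far below $1/n$ may carry any share of the covariance. The appropriate benchmark is the minimax risk of the design at hand, with competitors that are allowed to know this design.

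Suppose that $\|\beta_0\|_K\le1$, that the noise variance is at most one, and that $\mathbb E\|Z\|^2<\infty$. Our main results are the following. The first two hold for every loss that is the square of a continuous seminorm.

1. With $\lambda=1/m$ and $n\ge32m\lceil1+\mathtt D(1/m)\rceil$ observations, the expected loss of (2) is at most an absolute constant times the minimax risk of the hardest *one-dimensional* submodel with $m$ observations (Theorem 3.3). The upper rates of [3] and [17] follow at once.

2. Let the noise be standard normal, let $t_0\le t\le n$ for an absolute constant $t_0$, and let $\lambda=t/n$. With $Cn(1+\mathtt D(\lambda)/t)$ observations, (2) is as accurate at confidence $1-e^{-t}$, up to an absolute constant, as any estimator with $n$ observations (Theorem 3.4). So for $t\ge\mathtt D(t/n)$ it is minimax optimal for every design and every such loss, up to absolute factors in the error and the sample size.

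3. The extra factor is necessary in general. For the excess risk and $0<\theta<1$, take all centered designs on which the minimax risk is at most $An^{-1/(1+\theta)}$ for all $n$. The worst-case risk of (2) over them, with $\lambda=n^{-1/(1+\theta)}$, has exact order $n^{-1/(1+\theta)^2}$. No rule that is ignorant of the design improves this by more than a factor $(\log n)^3$ (Theorems 3.5 and 3.6).

Section 2 sets up the problem. Section 3 contains the theorems, their proofs and a comparison with earlier work. Section 4 lists what remains open.

## 2 The Regularization Model

### 2.1 Preliminaries

As in [17], $\mathcal H_K$ is taken to be dense in $\mathcal L^2$. Then $\mathtt L_K^{1/2}$ is an isometry from $\mathcal L^2$ onto $\mathcal H_K$, and with $\beta_0=\mathtt L_K^{1/2}f_0$ the model reads $Y=\langle f_0,Z\rangle+\epsilon$. Our standing assumptions are

$$\mathbb E\|Z\|^2<\infty,\qquad\|f_0\|\le1,\qquad\mathbb E(\epsilon\mid X)=0,\qquad\mathbb E(\epsilon^2\mid X)\le1 .$$

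Other radii and noise levels reduce to these by rescaling $K$ and $Y$. We write $\mathtt T_n=\frac1n\sum_{i\le n}Z_i\otimes Z_i$ and $\|h\|_n^2=\langle\mathtt T_nh,h\rangle$. The eigenvalues of $\mathtt T$ are $\tau_1\ge\tau_2\ge\cdots$.

To *split at level $\lambda$* means to write $h=h'+h''$, where $h'$ is the projection onto the eigenfunctions of $\mathtt T$ with eigenvalue above $\lambda$. Let $k$ be their number, and let $\mathtt T''$ be the part of $\mathtt T$ on their orthogonal complement. Since $\min\{1,x\}\le2x/(1+x)$,

$$k+\lambda^{-1}Tr(\mathtt T'')\le2\mathtt D(\lambda). \tag{5}$$

Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of the Gram matrix of finitely many vectors $z_i$. This matrix differs from the Gram matrix of the $z_i''$ by a matrix of rank at most $k$. The inequalities of Weyl and Hadamard therefore give

$$\sum_{i>k}\log(1+g_i/\mu)\le\sum_i\log\big(1+\|z_i''\|^2/\mu\big),\qquad\mu>0. \tag{6}$$

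Two standard facts will be used. First, a standard normal variable $\xi$ satisfies

$$\mathbb P(|\xi|\ge\sqrt r)\ge e^{-2r},\qquad r\ge1. \tag{7}$$

The second is the van Trees inequality [6]. Let $w$ have density $\ell^{-1}\cos^2(\pi w/2\ell)$ on $[-\ell,\ell]$. Suppose we observe $wx_i+\xi_i$, with fixed $x_i$ and independent standard normal $\xi_i$. Then every estimator satisfies

$$\mathbb E(\hat w-w)^2\ge\Big(\pi^2\ell^{-2}+\sum_ix_i^2\Big)^{-1}. \tag{8}$$

### 2.2 The Formulation

Fix a continuous seminorm $p\not\equiv0$ on $\mathcal L^2$, and measure the error of $\hat f$ by $p(\hat f-f_0)^2$. The excess risk corresponds to $p(h)=\|\mathtt T^{1/2}h\|$. Other choices give the $\mathcal L^2$ error or the uniform error of the slope, or the prediction error at a given curve.

We use two benchmarks. Both are defined for standard normal noise, and in both the estimator may depend on the design and on $p$:

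$$M_n=\inf_{\hat f}\sup_{\|f_0\|\le1}\mathbb E\,p(\hat f-f_0)^2,$$

$$M_n(\delta)=\inf\Big\{x\ge0:\ \sup_{\|f_0\|\le1}\mathbb P\big(p(\hat f-f_0)^2>x\big)\le\delta\ \text{ for some }\hat f\Big\}.$$

For an integer $m\ge1$ and $0<s\le\infty$, define

$$W_m(s)=\sup_{h\ne0}\ \mathbb E\min\Big\{s,\frac{p(h)^2}{\|h\|^2+m\|h\|_m^2}\Big\},\qquad V_{n,m}=\sup_{h\neq0}\frac{p(h)^2}{\|h\|^2+m\|h\|_n^2},$$

and write $W_m=W_m(\infty)$. The number $W_m(s)$ involves one marginal $\langle h,Z\rangle$ at a time. In the random variable $V_{n,m}$, the direction $h$ may depend on the sample.

Up to a factor $\pi^2$, the number $W_m$ is the largest minimax risk of a submodel $\{wh:|w|\le1\}$ with $\|h\|=1$. Indeed, put $x_i=\langle h,Z_i\rangle$. The estimator $\sum x_iY_i/(1+\sum x_i^2)$ of $w$ has conditional mean squared error at most $1/(1+\sum x_i^2)$. Conversely, take a linear functional $\varphi$ with $|\varphi|\le p$ and $\varphi(h)=p(h)>0$, and apply (8) to $\varphi(\hat f)/p(h)$, conditionally on the inputs. In particular,

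$$W_m\le\pi^2M_m. \tag{9}$$

Now write $\beta_{n,\lambda}=\mathtt L_K^{1/2}f_{n,\lambda}$. The error of (2) is

$$h=f_{n,\lambda}-f_0=(\mathtt T_n+\lambda\mathtt I)^{-1}\Big(\frac1n\sum_i\epsilon_iZ_i-\lambda f_0\Big).$$

With $U=\|h\|^2+\lambda^{-1}\|h\|_n^2$, we have

$$p(f_{n,\lambda}-f_0)^2\le\max\{1,m\lambda\}\,V_{n,m}\,U. \tag{10}$$

Let $G$ be the Gram matrix of $Z_1,\dots,Z_n$, let $H=G(G+n\lambda I)^{-1}$, and let $\boldsymbol\epsilon$ be the noise vector. The formula for $h$ gives

$$U\le2+\frac{2\boldsymbol\epsilon^TH\boldsymbol\epsilon}{n\lambda},\qquad\mathbb E(U\mid Z_1,\dots,Z_n)\le1+\frac{Tr(H)}{n\lambda}. \tag{11}$$

Splitting at level $\lambda$ and using (6), we get $Tr(H)\le k+\sum_i\log(1+\|Z_i''\|^2/(n\lambda))$. Independence and (5) then yield

$$\mathbb Ee^{Tr(H)}\le e^{2\mathtt D(\lambda)}. \tag{12}$$

Thus $U$ is under control for every design. The next section bounds $V_{n,m}$.

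## 3 The Analysis

Our main tool says that the supremum and the expectation in $W_m(s)$ can be exchanged if the sample is enlarged by a factor of the order of the effective dimension. It takes the place of the bound on $\|(\mathtt T+\lambda\mathtt I)(\mathtt T_n+\lambda\mathtt I)^{-1}\|_{op}$ in [17].

**Theorem 3.1.** *There is an absolute constant $C_1\ge1$ with the following property. If $N=\lfloor n/m\rfloor\ge32\max\{1,\mathtt D(1/m)\}$, then for all $0<s\le\infty$,*

$$\Big(\mathbb E\min\{s,V_{n,m}\}^{N/16}\Big)^{16/N}\le C_1W_m(s).$$

The proof needs a deterministic fact: half of the blocks of any sample can be deleted at a bounded cost per block in the determinant.

**Theorem 3.2.** *Let a finite-dimensional Euclidean space be split orthogonally as $z=z'+z''$, where the first component has dimension $k\le N/8$. Divide vectors $z_1,\dots,z_{Nm}$ into $N$ blocks of size $m$, and let $S_j$ be the sum of $z_i\otimes z_i$ over block $j$. For $J\subset[N]=\{1,\dots,N\}$ put*

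$$A_J=N\mathtt I+\sum_{j\in J}S_j,\qquad\Theta=\prod_{i\le Nm}\big(1+\|z_i''\|^2/N\big),\qquad r=\lceil N/2\rceil.$$

*Then some $J$ with $|J|=N-r$ satisfies $\det A_{[N]}\le(e\,\Theta^{8/N})^r\det A_J$.*

**Proof:** It suffices to show that every $J$ with $|J|\ge N/2$ contains an index $j$ such that

$$\log\det A_J-\log\det A_{J\setminus\{j\}}\le1+\tfrac8N\log\Theta, \tag{13}$$

because we can then delete $r$ blocks one after another.

Let $G$ be the Gram matrix of the vectors in the blocks of $J$, and let $R=(I+G/N)^{-1}$. The subscript $jj$ will denote the diagonal block belonging to $j$. We have $\det(A_J/N)=\det(I+G/N)$. By Jacobi's identity for complementary minors, the left side of (13) therefore equals $-\log\det R_{jj}$.

Let $P$ be the projection onto $k$ leading eigenvectors of $G$, and let $F=(I-P)\log(I+G/N)$. Then $Tr(P)=k$, and $Tr(F)\le\log\Theta$ by (6). At most $2k\le N/4$ indices have $Tr(P_{jj})>1/2$. At least $N/4$ indices remain, so one of them satisfies

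$$Tr(P_{jj})\le\tfrac12,\qquad Tr(F_{jj})\le\tfrac4N\log\Theta.$$

Let $x$ be a unit vector supported on this block, and put $y=\langle Px,x\rangle\le1/2$. Expand $x$ in the eigenvectors of $G$, drop the first $k$ terms, and apply Jensen's inequality. This gives

$$\langle Rx,x\rangle\ge(1-y)\exp\Big(-\frac{\langle Fx,x\rangle}{1-y}\Big)\ge\exp\big(-2\langle Px,x\rangle-2\langle Fx,x\rangle\big).$$

Multiplying over an orthonormal eigenbasis of $R_{jj}$, we obtain $-\log\det R_{jj}\le2Tr(P_{jj})+2Tr(F_{jj})$. This implies (13). □

**Proof of Theorem 3.1:** Write $W=W_m(s)$, which is positive and finite, and split at level $1/m$. By continuity and monotone convergence, we may restrict $h$ to the span of finitely many eigenfunctions of $\mathtt T$, including the first $k$. We replace each $Z_i$ by its projection onto this span.

Define $\mathtt B$ by

$$\langle\mathtt Bg,g\rangle=\|g'\|^2+m\langle\mathtt Tg'',g''\rangle.$$

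Then $\mathtt B\le\mathtt I$, and by (5),

$$Tr(\mathtt B)=k+m\,Tr(\mathtt T'')\le N/16.$$

We use the notation of Theorem 3.2 for $Z_1,\dots,Z_{Nm}$. By independence, $\mathbb E\Theta\le e^{mTr(\mathtt T'')}\le e^{N/16}$. Put

$$|g|_j^2=\langle S_jg,g\rangle,\qquad Q_j=\mathtt B+S_j,\qquad\phi(g)=\min\{\sqrt s,p(g')\}.$$

*Step 1: one direction and one block.* We claim that for every fixed $g$,

$$\phi(g)\,\mathbb Ee^{-\langle Q_jg,g\rangle/2}\le\sqrt W. \tag{14}$$

We may assume $g'\ne0$. Since $|g'|_j^2\le(|g|_j+|g''|_j)^2\le(1+|g|_j^2)(1+|g''|_j^2)$, we have

$$\|g'\|^2+|g'|_j^2\le e^{\|g'\|^2+|g|_j^2}\,(1+|g''|_j^2).$$

The right side is at least one. Hence

$$\phi(g)^2e^{-\langle Q_jg,g\rangle}\le\min\Big\{s,\frac{p(g')^2}{\|g'\|^2+|g'|_j^2}\Big\}\cdot(1+|g''|_j^2)\,e^{-m\langle\mathtt Tg'',g''\rangle}.$$

The minimum has expectation at most $W$. The remaining factor has expectation at most one, because $\mathbb E|g''|_j^2=m\langle\mathtt Tg'',g''\rangle$. Taking square roots and applying the Cauchy–Schwarz inequality proves (14).

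*Step 2: averaging over directions.* For $|J|=N-r$, let $\nu_J$ be the centered normal law with covariance $A_J^{-1}$, and set

$$\Xi_J=\int\prod_{j\notin J}\Big(W^{-1/2}\phi(g)\,e^{-\langle Q_jg,g\rangle/2}\Big)\,\nu_J(dg).$$

The measure $\nu_J$ depends only on the blocks in $J$. Conditioning on these blocks and using (14) gives $\mathbb E\Xi_J\le1$. So the sum $\Xi=\sum_J\Xi_J$ over all such sets satisfies $\mathbb E\Xi\le2^N$.

*Step 3: a lower bound for $\Xi$.* Fix the sample, and take the set $J$ from Theorem 3.2. Let

$$A=A_J+\sum_{j\notin J}Q_j=A_{[N]}+r\mathtt B.$$

Since $A_{[N]}\ge N\mathtt I$, we have $\det A\le e^{rTr(\mathtt B)/N}\det A_{[N]}\le e^r\det A_{[N]}$. If $\nu$ is the centered normal law with covariance $A^{-1}$, it follows that

$$\Xi\ge\Xi_J=W^{-r/2}\Big(\frac{\det A_J}{\det A}\Big)^{1/2}\int\phi^r\,d\nu\ge\big(e^2W\Theta^{8/N}\big)^{-r/2}\int\phi^r\,d\nu.$$

Take any $h$ with $\|h\|^2+m\|h\|_n^2=1$. As $n\le2Nm$,

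$$\langle Ah,h\rangle\le2N\|h\|^2+n\|h\|_n^2\le2N\le4r.$$

Choose a linear functional $\varphi$ with $|\varphi(g)|\le p(g')$ for all $g$ and $\varphi(h)=p(h')$. Under $\nu$ it is normal, with variance at least $\varphi(h)^2/\langle Ah,h\rangle\ge p(h')^2/(4r)$. By (7),

$$\int\phi^r\,d\nu\ge e^{-2r}\min\{s,p(h')^2/4\}^{r/2}.$$

Consequently, for all such $h$ simultaneously,

$$\min\{s,p(h')^2\}\le4e^6\,W\,\Theta^{8/N}\,\Xi^{2/r}.$$

*Step 4: conclusion.* Let $g$ be a fixed vector with $g'=0$ and $\|g\|\le1$. Then $\|g\|^2+m\|g\|_m^2$ has mean at most $2$, so it is at most $4$ with probability at least $1/2$. Hence $\min\{s,p(g)^2\}\le8W$. This bound is deterministic, so it applies to $g=h''$. Using $p(h)^2\le2p(h')^2+2p(h'')^2$, we arrive at

$$\min\{s,V_{n,m}\}\le16W+8e^6\,W\,\Theta^{8/N}\Xi^{2/r}.$$

Finally, $N/(4r)\le1/2$, so the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\big(\Theta^{8/N}\Xi^{2/r}\big)^{N/16}\le(\mathbb E\Theta)^{1/2}\big(\mathbb E\Xi^{N/(4r)}\big)^{1/2}\le e^{N/32}2^{N/4}.$$

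Minkowski's inequality completes the proof. □

We first apply this to the expected loss. No condition on the noise is needed beyond the standing ones.

**Theorem 3.3.** *There is an absolute constant $C_2$ such that, if $\lfloor n/m\rfloor\ge32\max\{1,\mathtt D(1/m)\}$, then for every $\lambda>0$,*

$$\mathbb E\,p(f_{n,\lambda}-f_0)^2\le C_2\max\{1,m\lambda\}\Big(1+\frac{1+\mathtt D(\lambda)}{n\lambda}\Big)W_m.$$

*In particular, for $\lambda=1/m$ the expected loss is at most $2C_2W_m\le2\pi^2C_2M_m$.*

**Proof:** By (12), $\mathbb P(Tr(H)>2\mathtt D(\lambda)+x)\le e^{-x}$, and so $(\mathbb E\,Tr(H)^2)^{1/2}\le2\mathtt D(\lambda)+\sqrt2$. Since $N/16\ge2$, Theorem 3.1 gives $(\mathbb EV_{n,m}^2)^{1/2}\le C_1W_m$. Take the conditional expectation of (10) given the inputs, insert (11), and apply the Cauchy–Schwarz inequality. The last assertion uses (9). □

To recover the known rates, let $p(h)=\|\mathtt T^{1/2}h\|$, and suppose that

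$$\mathbb E\langle h,Z\rangle^4\le b\,p(h)^2\quad\text{whenever }\|h\|=1.$$

This holds with $b=\kappa^2$ under (3), and with $b=c_2\tau_1$ under (4). Chebyshev's inequality gives $\mathbb P(\|h\|_m^2\le p(h)^2/2)\le4b/(mp(h)^2)$, and hence $W_m\le(2+4b)/m$. If $\mathtt D(\lambda)\le c\lambda^{-\theta}$, we may take $m$ of order $n^{1/(1+\theta)}$. The expected excess risk is then $O(n^{-1/(1+\theta)})$.

Next we compare (2) with the minimax accuracy at a prescribed confidence level.

**Theorem 3.4.** *There are absolute constants $t_0$ and $C_3$ with the following property. Let the noise be standard normal and independent of $X$. Let $t_0\le t\le n$ and $\lambda=t/n$. If*

$$n'\ge C_3\,n\Big(1+\frac{\mathtt D(\lambda)}t\Big),$$

*then for every $\|f_0\|\le1$, with confidence at least $1-e^{-t}$,*

$$p(f_{n',\lambda}-f_0)^2\le C_3\,M_n(e^{-t}).$$

**Proof:** Put $\alpha=1/(2eC_1)$ and $t_0=\log(2e^2/\alpha)$. Let

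$$\Delta=1+\mathtt D(\lambda)/t,\qquad N_0=\lfloor t/t_0\rfloor,\qquad m=\lceil n/N_0\rceil,$$

so that $1\le m\lambda\le4t_0$. Call $h$ *admissible* if $\|h\|\le1$ and $\mathbb P(m\|h\|_m^2\le1)>\alpha$. Let $\omega$ be the supremum of $p(h)^2$ over admissible $h$. Small multiples of any vector are admissible, so $0<\omega<\infty$.

We first show that $M_n(e^{-t})\ge\omega$. Let $h$ be admissible. A sample of size $n$ is covered by $N_0$ independent blocks of size $m$, so $n\|h\|_n^2\le N_0$ with probability greater than $\alpha^{N_0}$. Given such inputs, every test between $f_0=h$ and $f_0=-h$ has average error at least $\mathbb P(\xi\ge\sqrt{N_0})\ge e^{-2N_0}/2$. Its unconditional average error therefore exceeds

$$\tfrac12(\alpha e^{-2})^{N_0}\ge e^{-t_0N_0}\ge e^{-t}.$$

If $x<p(h)^2$, the $p$-balls of radius $\sqrt x$ around $h$ and $-h$ are disjoint. So no estimator has accuracy $x$ with confidence $1-e^{-t}$ at both points, which proves the claim.

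We now bound the error of (2) by a multiple of $\omega$. Let $\omega_1>\omega$, and scale any $h$ with $p(h)>0$ so that $p(h)^2=\omega_1$. Then $h$ is not admissible, so $\mathbb P(\|h\|^2+m\|h\|_m^2<1)\le\alpha$. Letting $\omega_1$ decrease to $\omega$, we find

$$W_m(s)\le\omega+\alpha s.$$

We have $\mathtt D(1/m)\le m\lambda\mathtt D(\lambda)\le4t_0\Delta t$. If $C_3$ is large enough, then $N=\lfloor n'/m\rfloor\ge128t_0\Delta t$, and Theorem 3.1 applies. With $s=\omega/\alpha$, Markov's inequality gives

$$\mathbb P(V_{n',m}\ge\omega/\alpha)\le(2C_1\alpha)^{N/16}=e^{-N/16}\le e^{-2t}.$$

For normal noise, (12) yields

$$\mathbb Ee^{\boldsymbol\epsilon^TH\boldsymbol\epsilon/4}=\mathbb E\det(I-H/2)^{-1/2}\le\mathbb Ee^{Tr(H)}\le e^{2\Delta t}.$$

Hence $\boldsymbol\epsilon^TH\boldsymbol\epsilon\le16\Delta t$ except with probability $e^{-2t}$. As $n'\lambda\ge\Delta t$, (11) then gives $U\le34$. By (10), the loss is at most $136t_0\omega/\alpha$ except with probability $2e^{-2t}\le e^{-t}$. □

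For the rest of the section the loss is the excess risk. Given $0<\theta<1$, $0<\gamma\le1/(1+\theta)$ and $A>0$, let $\mathcal P$ be the class of centered designs such that

$$\mathtt D(\lambda)\le A\lambda^{-\theta}\quad(0<\lambda\le1),\qquad M_m\le Am^{-\gamma}\quad(m\ge1). \tag{15}$$

From now on, the positive constants $c$ and $C$ may depend on $\theta$, $\gamma$ and $A$. The lower bounds use standard normal noise.

**Theorem 3.5.** *The following statements hold for the class $\mathcal P$.*

*(i) For all large $n$ and every design in $\mathcal P$, the estimator (2) with $\lambda=n^{-1/(1+\theta)}$ has expected excess risk at most $Cn^{-\gamma/(1+\theta)}$.*

*(ii) There is one design in $\mathcal P$ such that, for every $n$ and some $\|f_0\|\le1$, with probability greater than $1/2$,*

$$\inf_{\lambda>0}\|\mathtt T^{1/2}(f_{n,\lambda}-f_0)\|^2\ge c\,n^{-\gamma/(1+\theta)}.$$

*(iii) For every large $n$ there are finitely many designs in $\mathcal P$, all with the same covariance function, with the following property. Any prediction rule, linear or not, has excess risk at least $c\,n^{-\gamma/(1+\theta)}(\log n)^{-3}$ with probability at least $1/3$, for one of these designs and some $\|f_0\|\le1$.*

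**Proof:** Write $a=1/(1+\theta)$. Part (i) follows from Theorem 3.3 and (9), with $m=\lfloor cn^a\rfloor$ and $c$ small.

*A building block.* Take orthonormal eigenfunctions $e_1,\dots,e_d$ of $\mathtt L_K$, and put $u=d^{-1/2}\sum_je_j$. Fix $q,v>0$, $L\ge1$ and $x_1,\dots,x_d\in[L^{-2},1]$. Let $Z$ take the following values, with the two signs equally likely:

- the *ordinary* values $\pm\sqrt d\,e_j$, with probability $qx_j/d$ for each $j$;
- the *rare* values $\pm\sqrt{v/\rho}\,u$, with probability $\rho$;
- the *rare* values $\pm\sqrt{qd(1-x_j)/\rho}\,e_j$, with probability $\rho/d$ for each $j$.

Here $0<\rho\le q/d$ is so small that all nonzero rare values have norm above $\sqrt d$. The remaining probability is placed at zero, or on further blocks built from other eigenfunctions. The curve $X=\mathtt L_K^{-1/2}Z$ is well defined and centered.

On the span of the block, $\mathtt T=q\mathtt I+v\,u\otimes u$, whatever the $x_j$ are. So the block contributes at most

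$$d\min\{1,q/\lambda\}+(v/\lambda)^\theta \tag{16}$$

to $\mathtt D(\lambda)$.

An estimator that knows the $x_j$ can estimate $f_j=\langle f_0,e_j\rangle$ without bias by

$$\tilde f_j=\frac1{mqx_j}\sum_{i\le m}Y_i\langle Z_i,e_j\rangle\mathbf 1\{Z_i\text{ is ordinary}\}.$$

For $\tilde f=\sum_j\tilde f_je_j$ and $g=\sum_jg_je_j$,

$$\mathrm{Var}\langle\tilde f,g\rangle\le\frac1m\sum_j\frac{g_j^2(df_j^2+1)}{qx_j}.$$

Thus $\mathrm{Var}\langle\tilde f,u\rangle\le2L^2/(mq)$ and $\sum_j\mathrm{Var}\tilde f_j\le2dL^2/(mq)$. If $2L^2>mq$, we estimate the block by zero. Otherwise we use whichever of $\langle\tilde f,u\rangle u$ and $\tilde f$ has the smaller risk bound. This shows that the block contributes at most

$$2\min\Big\{q,\frac{2dL^2}m\Big\}+v\min\Big\{1,\frac{2L^2}{mq}\Big\} \tag{17}$$

to $M_m$.

*Proof of (ii).* Use one block for each integer $l\ge l_0$, with

$$L=1,\qquad q_l=2^{-l},\qquad d_l=\lfloor bq_l^{-\theta}\rfloor,\qquad v_l=bq_l^\gamma.$$

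Here $b>0$ is small, and $l_0\ge3$ is such that $d_{l_0}\ge1$. The total probability is at most one, and $Tr(\mathtt T)<\infty$ because $\theta<1$. Summing the geometric series in (16) and (17) gives

$$\mathtt D(\lambda)\le C(b+b^\theta)\lambda^{-\theta},\qquad M_m\le C(b^a+b)m^{-\gamma},$$

with $C$ independent of $b$. So the design lies in $\mathcal P$ when $b$ is small.

Given $n$, take the first block with $d_l/q_l\ge100n$. It has $q_l\ge cn^{-a}$. Let $f_0$ be its vector $u$. Except with probability $1/50$, the sample contains no rare value of this block. In that case $\mathtt T_n$ is diagonal on the block, and for every $\lambda>0$,

$$|\langle f_{n,\lambda},u\rangle|\le\frac1{d_l}\sum_i|Y_i|\,\mathbf 1\{Z_i\text{ is an ordinary value of the block}\}.$$

The right side has mean at most $2nq_l/d_l\le1/50$, so it exceeds $1/2$ with probability at most $1/25$. Outside these two events the excess risk is at least $v_l/4\ge cn^{-a\gamma}$.

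*Proof of (iii).* Use a single block with

$$L=\lceil2\log n\rceil,\qquad q=b_1(nL)^{-a},\qquad d=\lfloor bq^{-\theta}L^{-2}\rfloor,\qquad v=b(q/L^2)^\gamma.$$

By (16) and (17),

$$\mathtt D(\lambda)\le(b+b^\theta)\lambda^{-\theta},\qquad M_m\le2(2b/m)^a+b(2/m)^\gamma.$$

So for small $b$, every choice of the $x_j$ gives a design in $\mathcal P$. For large $n$ we have $d\le n$, and $d\to\infty$. Choose the constant $b_1$ so small that $\mu=2nq/d\le L/(2e^2)$. Since $\gamma(2+a)<3$, we have $v\ge cn^{-a\gamma}(\log n)^{-3}$.

Let $y_0,\dots,y_L$ be the extremal points of the Chebyshev polynomial of degree $L$, transferred to $[L^{-2},1]$. Let $w_i$ be the values at zero of the corresponding Lagrange basis polynomials. Then

$$\sum_iw_i=1,\qquad\sum_iw_iy_i^l=0\quad(1\le l\le L).$$

The $w_i$ alternate in sign. Hence $\sum_i|w_i|$ is the absolute value at zero of the transferred Chebyshev polynomial, which is at most $\big(\frac{L+1}{L-1}\big)^L\le9$.

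Draw independent pairs $(x_j,\sigma_j)$, $j\le d$, equal to $(y_i,\operatorname{sign}w_i)$ with probability proportional to $|w_i|$. Then

$$\mathbb E\sigma_j\ge1/9,\qquad\mathbb E(\sigma_jx_j^l)=0\quad(1\le l\le L). \tag{18}$$

Only finitely many designs arise, so we can use the same $\rho\le n^{-2}$ for all of them. Let $\chi$ be an independent uniform sign, and set $f_0=\chi d^{-1/2}\sum_j\sigma_je_j$.

We claim that no rule guesses $\chi$ with probability above $1/2+o(1)$. We may give the rule a Poisson number of observations with mean $2n$, since this number is at least $n$ with probability tending to one. Given the parameters, the counts of the different values of $Z$ are then independent Poisson variables. No rare value occurs, except with probability $4n\rho\to0$.

The number of zeros has mean $2n(1-2\rho-q\bar x)\ge n$, where $\bar x=d^{-1}\sum_jx_j$. Poisson laws with means $y$ and $z$ are within $|\sqrt y-\sqrt z|$ in total variation. So replacing $\bar x$ by its expectation in this count changes the law of the data by at most $q\sqrt{n/d}=\sqrt{\mu q/2}\to0$. After this replacement, the count carries no information.

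The remaining data can be simulated from the pairs $(N_j,\chi\sigma_j\mathbf 1\{N_j\ge1\})$, where $N_j$ is Poisson with mean $\mu x_j$. Given $\chi$, these pairs are independent. Expand the exponential and use (18). The laws of one pair under $\chi=1$ and $\chi=-1$ are then at total variation distance

$$\sum_{l\ge1}\Big|\mathbb E\Big(\sigma_je^{-\mu x_j}\frac{(\mu x_j)^l}{l!}\Big)\Big|\le\sum_{i>L}\frac{(2\mu)^i}{i!}\le\sum_{i>L}e^{-i}\le n^{-2}.$$

Summing over $j\le d\le n$ proves the claim.

Let $\hat y$ be the prediction of a given rule at the point $z_0=\sqrt{v/\rho}\,u$, which has probability $\rho/2$. By the claim, $\chi\hat y\le0$ with probability at least $1/2-o(1)$. By (18) and Chebyshev's inequality, $\chi\langle f_0,u\rangle=d^{-1}\sum_j\sigma_j\ge1/10$ with probability tending to one. When both events occur, the excess risk is at least

$$\tfrac\rho2(\hat y-\langle f_0,z_0\rangle)^2\ge v/200.$$

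For large $n$ this has probability at least $1/3$ on average over the parameters, and hence for one choice of them. □

Part (ii) shows that the factor $\mathtt D(\lambda)/t$ in Theorem 3.4 cannot be reduced in general. To see this, divide $n$ observations into $\lceil8t\rceil$ groups of size $m=\lfloor n/\lceil8t\rceil\rfloor\ge1$, and run an estimator of risk $M>M_m$ on each group. By the inequalities of Markov and Hoeffding, with confidence $1-e^{-t}$ more than half of the results are within $2\sqrt M$ of $f_0$. Any result that is within $4\sqrt M$ of more than half of them is then within $6\sqrt M$ of $f_0$. This is the usual median argument [7], and it gives

$$M_n(e^{-t})\le36M_m\le C(t/n)^\gamma.$$

On the design in (ii), the estimator (2) can come within a constant factor of this accuracy only if

$$n'\ge c(n/t)^{1+\theta}\ge \frac cA\,n\,\frac{\mathtt D(t/n)}t,$$

however its regularization parameter is chosen.

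When $\gamma=1/(1+\theta)$, the condition on the effective dimension can be dropped, because it is necessary for that rate.

**Theorem 3.6.** *Let $0<\theta<1$ and $A>0$. Let $\mathcal Q$ consist of all centered designs with $\mathbb E\|Z\|^2<\infty$ and $M_m\le Am^{-1/(1+\theta)}$ for every $m$. Denote by $\mathcal R_n(\hat\eta)$ the supremum of the expected excess risk of a rule $\hat\eta$ over $\mathcal Q$ and $\|f_0\|\le1$, under standard normal noise. Let $\eta_{n,\lambda}$ be the rule given by (2) with $\lambda=n^{-1/(1+\theta)}$. Then, for all large $n$,*

$$c\,n^{-\frac1{(1+\theta)^2}}\le\mathcal R_n(\eta_{n,\lambda})\le C\,n^{-\frac1{(1+\theta)^2}},\qquad\inf_{\hat\eta}\mathcal R_n(\hat\eta)\ge\frac{c}{(\log n)^3}\,n^{-\frac1{(1+\theta)^2}}.$$

**Proof:** Take $\gamma=a=1/(1+\theta)$. Then $\mathcal P\subset\mathcal Q$, which gives both lower bounds. For the upper bound, it suffices to derive the first condition in (15), with another constant, for every design in $\mathcal Q$.

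Let $\tau_k>0$. Put independent priors as in (8), with $\ell=k^{-1/2}$, on the first $k$ coordinates of $f_0$ in the eigenbasis of $\mathtt T$. Apply (8) to each coordinate, conditionally on the inputs and on the other coordinates. Jensen's inequality then gives

$$M_m\ge\sum_{j\le k}\frac{\tau_j}{m\tau_j+\pi^2k}\ge\frac{k\tau_k}{m\tau_k+\pi^2k}.$$

If $\tau_k>k$, the case $m=1$ shows that $k\le11A$. Otherwise, $m=\lceil k/\tau_k\rceil$ gives $\tau_k/12\le A(\tau_k/k)^a$, that is, $\tau_k\le Ck^{-1/\theta}$. Since $\theta<1$, it follows that $\mathtt D(\lambda)\le C\lambda^{-\theta}$ for $\lambda\le1$. □

We now relate these results to earlier work. Bounds in expectation for (2) were proved under (3) by Mourtada and Rosasco [12]. Ayme and Loureiro [2] bound the risk averaged over a prior under a fourth moment condition, and Mollenhauer et al. [10] treat heavy-tailed noise with bounded inputs. For an arbitrary design, Pathak, Wainwright and Xiao [15] give a variational formula for the minimax risk under quadratic losses. Their estimator is tuned to the design and to the loss, and Theorems 3.3–3.6 measure what is lost by using (2) in its place. In finite dimensions, with Gaussian noise and no constraint on the slope, ordinary least squares is exactly minimax [11, 5]. Theorem 3.5 shows that the situation on a ball is different.

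The closest predecessors of Theorem 3.1 are the bounds on the smallest eigenvalue of a sample covariance matrix by Koltchinskii and Mendelson [8], Oliveira [14] and Mourtada [11]. They are finite-dimensional and assume a small-ball or moment condition.

Several ideas in the proofs are borrowed. Averaging over a random direction is the PAC-Bayesian device of [14, 11], and cutting the sample into blocks is familiar from the small-ball method [13]. The greedy deletion in Theorem 3.2 is modeled on subset selection for matrices [1], and the sum over subsets on sample compression [9]. Comparison with the hardest one-dimensional submodel is classical for linear functionals [4]. The building block in Theorem 3.5 adapts the example of Robins and Ritov [16]. The moment matching follows Wu and Yang [18], and has been used for unknown propensity scores in [19].

## 4 Concluding Remarks

Under a finite second moment alone, the effective dimension bounds how many more observations regularized least squares needs than an estimator that knows the design. For Gaussian noise, this factor is bounded as soon as $\log(1/\delta)$ reaches the effective dimension. For the expected excess risk and $0<\theta<1$, it can turn the exponent $1/(1+\theta)$ into its square, and no method that is ignorant of the design avoids this loss uniformly.

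Three questions remain open. The two sides of Theorem 3.6 differ by a factor $(\log n)^3$, and we do not know the correct power of the logarithm. Theorem 3.4 is proved for Gaussian noise, and a version for noise with only a finite variance would call for a robust modification of (2). Finally, we have not determined how much of the lost exponent can be recovered from additional curves observed without responses.
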